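# Minimax Time Series Prediction in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of a $d$-dimensional time series under square loss, against comparator sequences that pay $\lambda$ times a quadratic smoothness penalty. Koolen, Malek, Bartlett and Abbasi-Yadkori found the minimax strategy under a worst-case clipping condition. We show that this condition already fails for second-order smoothness, and we replace it by a mean-square condition that works in every dimension $d\ge2$. For norm-bounded data, this gives the exact minimax regret for every ARIMA-type penalty, every sufficiently large $\lambda$, every horizon $T$ and every $d\ge 2$. The statement is false for $d=1$. We then allow bounds on any finite linear filter of the data, such as increments of any order, and determine the minimax regret up to a factor $1+o(1)$ in every dimension. It is the product of $T$, a spectral integral of the penalty, and the largest noise power that the data constraint admits. The last factor can depend on the dimension.

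## 1 Introduction

A forecaster who tracks a moving object or a price may distrust every stochastic model of the data, and still want to do nearly as well as the best smooth curve fitted afterwards. Koolen, Malek, Bartlett and Abbasi-Yadkori [1] cast this task as a game. As a running example, let $\Delta$ be the difference operator, extend all sequences by zero, and consider

$$
\mathcal R^*=\min_{a_1}\max_{x_1}\cdots\min_{a_T}\max_{x_T}\ \sum_{t=1}^T\|a_t-x_t\|^2-\min_{\hat a_1,\dots,\hat a_T}\Big\{\sum_{t=1}^T\|\hat a_t-x_t\|^2+\lambda\sum_{t}\|\Delta^k\hat a_t\|^2\Big\},\tag{1}
$$

where the data obey $\|\Delta^jx_t\|\le1$ for $t\le T$.

The main theorem of [1] says that an explicit linear filter is minimax under a *clipping condition*, which ensures that no legal data sequence can push a prediction outside the legal set. For $j=0$ and $k=1$ they obtain regret of order $T/\sqrt\lambda$. For higher-order data constraints they observe erratic filter coefficients, and they leave open how the regret depends on the regularizer.

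We make two contributions. The first is an exact solution that does not need the clipping condition. In the plane, the adversary has a whole family of optimal moves in each round, and it can use this freedom to keep the filter's predictions legal. It then suffices that the predictions be small in mean square (Theorem 5). For $j=0$ and any $k$, this solves (1) exactly for all $T$, all $d\ge2$ and all $\lambda\ge\lambda_0(k)$ (Theorem 6). For $k\ge2$ and long horizons, the clipping condition fails and dimension two cannot be lowered to one (Theorem 7).

The second contribution is a sharp asymptotic formula in every dimension (Theorem 8). For (1), with any $j\ge0$, $k\ge1$, $d\ge1$, and with $\lambda\to\infty$ and $\lambda=O(T)$, it reads

$$
\mathcal R^*=(1+o(1))\,\frac{\sigma^2}{\sin(\pi/2k)}\,\frac{T}{\lambda^{1/2k}}.
$$

The constant $\sigma^2>0$ solves a variational problem involving neither $T$ nor $\lambda$. Theorem 9 gives the following values.

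| Data constraint | $d=1$ | Higher dimension |
|---|---|---|
| $j=0$ | $1$ | $1$ |
| $j=1$ | $1/2$ | $1/2$ |
| $j=2$ | in $[1/8,\,4/25]$ | $1/6$ for $d\ge2$ |
| $j\ge3$ | strictly below $1/\binom{2j}{j}$ | $1/\binom{2j}{j}$ for $d>j$ |

Both contributions cover the penalties induced by all ARIMA models, including seasonal ones. The second also covers non-Euclidean data constraints.

### 1.1 Related Work

Regret against drifting linear predictors goes back to Herbster and Warmuth [2]. Exact minimax strategies for square loss are known for Gaussian density estimation [3] and, under a condition of clipping type, for fixed-design regression [4]. The closest work is [1], whose game and filter we adopt.

Later work obtains optimal rates over total variation classes, up to logarithmic factors [5, 6], and reduces dynamic regret to static regret in a kernel space [7]. These results do not identify the value of the game or its leading constant. For bounded scalar data, clipped kernel ridge regression has regret at most four times a log-determinant [8]. Lemma 1 below is a stationary form of the identity behind that bound. In control, Didier, Sieber and Zeilinger [9] approximate regret under pointwise disturbance bounds by a semidefinite program.

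We borrow several techniques. Adversaries that move orthogonally to a state vector appear in [10, 11], and the hyperbolic cosine potential comes from Spencer's balancing games [12]. Our decay estimate is the Combes–Thomas argument [13]. The constant $1/\sin(\pi/2k)$ is also that of a sharp half-line inequality [14]. The duality between martingale inequalities and pathwise inequalities, used in Lemma 10, is developed in [15, 16].

**Outline** Section 2 sets up the game and estimates the offline cost. Section 3 treats one round in the plane. Section 4 proves the exact results and Section 5 the asymptotic formula. Section 6 lists what remains open, and the appendix contains three deferred proofs.

## 2 Protocol and Offline Problem

In round $t=1,\dots,T$ the learner predicts $a_t\in\mathbb R^d$, observes $x_t\in\mathbb R^d$ and loses $\|a_t-x_t\|^2$. Write $X_t=[x_1\cdots x_t]$. The data must satisfy $\|y_t\|\le1$, where $y_t=X_tv_t$ and $v_t\in\mathbb R^t$ is a fixed vector with nonzero last entry. For a matrix $K\succeq0$, the offline cost is [1, Theorem 1]

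$$
L^*=\min_{\hat a}\sum_t\|\hat a_t-x_t\|^2+\lambda\sum_{s,t}K_{st}\hat a_s^{\mathsf T}\hat a_t=\operatorname{tr}(X_TMX_T^{\mathsf T}),\qquad M=I-(I+\lambda K)^{-1}.
$$

The regret is $\mathcal R=\sum_t\|a_t-x_t\|^2-L^*$, and $\mathcal R^*$ is its minimax value.

For a sequence $\theta$, let $\|\theta\|^2=\sum_t\|\theta_t\|^2$ and $\mathsf F\theta(\omega)=\sum_t\theta_te^{it\omega}$. A power series $p$ acts on sequences by convolution with its coefficients, written $p*\theta$. An integral without limits is the average over $\omega\in[-\pi,\pi]$.

We call the regularizer *stationary* if

$$
K_{st}=\int f(\omega)e^{i(s-t)\omega},\qquad f(\omega)=\Big|\frac{q\,q_1}{q_2}(e^{i\omega})\Big|^2 .
$$

Here $q,q_1,q_2$ are real polynomials with $q(0)=q_1(0)=1$. The zeros of $q$ lie on the unit circle, and those of $q_1,q_2$ lie outside the closed unit disc. By the Fejér–Riesz theorem, this includes every nonzero banded Toeplitz penalty with nonnegative symbol.

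Let $k\ge0$ be the largest multiplicity of a zero of $q$. Problem (1) has $q=(1-z)^k$ and $q_1=q_2=1$. The penalty of a sequence is $\mathcal E(\theta)=\int f\|\mathsf F\theta\|^2\asymp\|q*\theta\|^2$. Implicit constants never depend on $T$ or $\lambda$. We put

$$
f_\lambda=\frac{\lambda f}{1+\lambda f},\qquad \Lambda=\int\log\Big(1+\frac1{\lambda f}\Big).
$$

The first lemma bounds the offline cost by the errors $\nu_t$ of the steady-state Kalman predictor.

**Lemma 1.** *For a stationary regularizer there is a real polynomial $r=r_\lambda$ of bounded degree, with $r(0)=1$ and no zeros in the closed unit disc, such that $\nu=(qq_1/r)*x$ satisfies*

$$
L^*\ge\int f_\lambda\|\mathsf Fx\|^2\ge e^{-\Lambda}\sum_{t=1}^T\|\nu_t\|^2 .
$$

*Moreover $q*(x-\nu)=\rho*\nu$, where $\rho=(r-qq_1)/q_1$ tends to zero uniformly on the unit circle as $\lambda\to\infty$.*

*Proof.* For the first inequality, apply Parseval's identity and minimize over the comparator separately at each frequency.

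Fejér–Riesz gives $|qq_1|^2+|q_2|^2/\lambda=\gamma|r|^2$ on the circle, with $r$ as stated and $\gamma>0$. Jensen's formula gives $\int\log|r|=\int\log|qq_1|=0$, so $\gamma=e^\Lambda$. Thus $f_\lambda=e^{-\Lambda}|qq_1/r|^2$, which proves the second inequality.

The identity for $\rho$ follows from $qq_1*x=r*\nu$. The coefficients of $r$ stay bounded as $\lambda\to\infty$. Any limit point has constant term one, no zeros in the open disc, and the same modulus as $qq_1$ on the circle. It therefore equals $qq_1$. ∎

The second lemma supplies a short pulse from which we build good comparators. It is proved in Appendix A.1.

**Lemma 2.** *As $\lambda\to\infty$, we have $\Lambda\asymp\lambda^{-1/2k}$ if $k\ge1$, and $\Lambda\asymp1/\lambda$ if $k=0$. In problem (1), $\Lambda\sim\lambda^{-1/2k}/\sin(\pi/2k)$.*

*For each $\epsilon>0$ there is a $C$ such that, for all large $\lambda$, some real sequence $\theta$ supported on $|s|\le C/\Lambda$ satisfies $|\theta_s|\le C\Lambda$ and*

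$$
J(\theta):=2\theta_0-\sum_{s\le0}\theta_s^2-\lambda\mathcal E(\theta)\ \ge\ (1-\epsilon)\Lambda .
$$

## 3 Single-shot Squared Loss Games in the Plane

Every distribution on the unit sphere with mean $m$ forces expected loss at least $1-\|m\|^2$. On the line there is only one such distribution. In the plane there are enough of them to satisfy an extra linear equation.

**Lemma 3.** *Let $m,g\in\mathbb R^2$ with $\|m\|\le1$. There is a random vector $\xi$, taking at most two values, with $\mathbb E\xi=0$, $\|m+\xi\|=1$ and $g^{\mathsf T}\xi=0$.*

*Proof.* If $\|m\|=1$, take $\xi=0$. Otherwise take a chord through $m$ orthogonal to $g$, and let $m+\xi$ be one of its endpoints, with the probabilities that give mean $m$. ∎

We use the extra equation to cancel the linear term in the following bound.

**Lemma 4.** *For $\alpha>0$ and $\phi(z)=\cosh(\alpha z_1)+\cosh(\alpha z_2)$,*

$$
\phi(z+h)\le e^{\alpha^2\|h\|^2}\phi(z)+\nabla\phi(z)^{\mathsf T}h
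\qquad\text{and}\qquad \phi(z)\ge\tfrac12e^{\alpha\|z\|/\sqrt2}.
$$

*Proof.* The inequality $e^b\le b+e^{b^2}$, valid for all real $b$, gives $\cosh(a+b)\le e^{b^2}\cosh a+b\sinh a$. Apply this in both coordinates. For the second claim, keep only the coordinate of larger absolute value. ∎

## 4 Minimax Time Series Prediction in Dimension Two and Above

We recall the filter of [1], for arbitrary $K$ and $v_t$. Start from $R_T=(I+\lambda K)^{-1}$ and write

$$
v_t=w_t\begin{pmatrix}u_t\\1\end{pmatrix},\qquad R_t=\begin{pmatrix}A_t&b_t\\b_t^{\mathsf T}&c_t\end{pmatrix}.
$$

If $c_t\ge0$, set

$$
a_t^\circ=X_{t-1}(b_t-c_tu_t),\quad R_{t-1}=A_t+(b_t-c_tu_t)(b_t-c_tu_t)^{\mathsf T}-c_tu_tu_t^{\mathsf T},\quad d_t=c_t/w_t^2 .
$$

If $c_t<0$, set

$$
a_t^\circ=X_{t-1}b_t/(1-c_t),\quad R_{t-1}=A_t+b_tb_t^{\mathsf T}/(1-c_t),\quad d_t=0 .
$$

Theorem 5 of [1] shows that $a^\circ$ is minimax and $\mathcal R^*=\sum_td_t$, provided that

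$$
\big\|X_{t-1}\big((c_t-1)u_t-b_t\big)\big\|\le1/|w_t|\quad\text{for all }t\text{ and all legal data.}\tag{2}
$$

Let $Q_t=\operatorname{tr}(X_t(R_t-I)X_t^{\mathsf T})$, so that $Q_0=0$ and $Q_T=-L^*$. Expanding the squares shows that $\|a_t^\circ-x_t\|^2+Q_t-Q_{t-1}$ equals $d_t\|y_t\|^2$ if $c_t\ge0$, and $c_t\|x_t-a_t^\circ\|^2$ otherwise (compare [1, Theorems 3 and 6]). Hence on any data, legal or not, the filter has regret

$$
\mathcal R=\sum_{t:\,c_t\ge0}d_t\|y_t\|^2+\sum_{t:\,c_t<0}c_t\|x_t-a_t^\circ\|^2.\tag{3}
$$

The scaled errors $\xi_t=w_t(x_t-a_t^\circ)$ determine the data. So there is a unit lower triangular matrix $\Gamma$, depending only on $\lambda K$ and the $v_t$, such that

$$
y_t=\xi_t+m_t,\qquad m_t=\sum_{s<t}\Gamma_{ts}\xi_s .
$$

**Theorem 5.** *Let $d\ge2$, and let $K\succeq0$ and $v_t$ be arbitrary. Suppose that for some integer $N\ge1$ and all $t$,*

$$
\sum_{s<t}\Gamma_{ts}^2\le\frac1{128\log(8eN)}\qquad\text{and}\qquad\sum_{s<t-N}|\Gamma_{ts}|\le\frac14.\tag{4}
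$$

*Then $a^\circ$ is minimax and $\mathcal R^*=\sum_td_t$.*

The second requirement is empty when $N=T$.

*Proof.* By (3), the filter guarantees $\mathcal R\le\sum_td_t$. For the converse we construct a random adversary in a fixed plane. It takes $\xi_t=0$ when $c_t<0$. Otherwise it draws $\xi_t$ from Lemma 3 with $m=m_t$ and a vector $g_t$ chosen below.

Suppose that $\|m_t\|\le1$ always holds. Then the data are legal, and by (3) the filter has regret exactly $\sum_td_t$ on every realization. Also $a_t^\circ$ is the conditional mean of $x_t$, so no learner has smaller expected loss. It therefore suffices to keep $\|m_t\|\le1$.

Let $B=\log(8eN)$, and take $\alpha=4\sqrt2B$ in Lemma 4. For $t<\tau$ define

$$
Z_{t,\tau}=\sum_{s=\max(1,\tau-N)}^t\Gamma_{\tau s}\xi_s,\qquad
\pi_{t,\tau}=\exp\Big(\frac{\tau-t}N+4\alpha^2\sum_{t<s<\tau}\Gamma_{\tau s}^2\Big).
$$

With both sums running over $t<\tau\le\min(t+N,T)$, put

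$$
\Psi_t=\sum_\tau\pi_{t,\tau}\,\phi(Z_{t,\tau}),\qquad g_t=\sum_\tau\pi_{t,\tau}\Gamma_{\tau t}\nabla\phi(Z_{t-1,\tau}).
$$

By (4), $4\alpha^2\sum_{s<\tau}\Gamma_{\tau s}^2\le B$, so these weights lie in $[1,e^{1+B}]$.

We show by induction that $\Psi_t\le4Ne^{1+B}=\frac12e^{2B}$ and that $\|\xi_s\|\le2$ for $s\le t$. This holds at $t=0$ because $\phi(0)=2$. If it holds at $t-1$, Lemma 4 gives

$$
\tfrac12e^{4B\|Z_{t-1,t}\|}\le\Psi_{t-1}\le\tfrac12e^{2B},
$$

so $\|Z_{t-1,t}\|\le1/2$. By (4), the remaining terms of $m_t$ have total norm at most $1/2$. Thus $\|m_t\|\le1$, the move $\xi_t$ is defined, and $\|\xi_t\|\le2$.

Now apply Lemma 4 to $Z_{t,\tau}=Z_{t-1,\tau}+\Gamma_{\tau t}\xi_t$. The linear terms add up to $g_t^{\mathsf T}\xi_t=0$. For the other terms, use $\pi_{t,\tau}e^{4\alpha^2\Gamma_{\tau t}^2}=e^{-1/N}\pi_{t-1,\tau}$. The only index that may be absent from $\Psi_{t-1}$ is $\tau=t+N$, and it has $Z_{t-1,\tau}=0$. Hence

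$$
\Psi_t\le e^{-1/N}\Psi_{t-1}+2e^{1+B}\le4Ne^{1+B},
$$

since $1-e^{-1/N}\ge1/(2N)$. ∎

### 4.1 Norm-bounded data

Condition (4) holds for all stationary regularizers, uniformly in the horizon.

**Theorem 6.** *Let $v_t=e_t$, so that the constraint is $\|x_t\|\le1$. For every stationary regularizer there is a $\lambda_0$ such that, for all $\lambda\ge\lambda_0$, all $T\ge1$ and all $d\ge2$, the filter $a_t^\circ=X_{t-1}b_t$ is minimax and*

$$
\mathcal R^*=\sum_{t=1}^Tc_t .
$$

*Proof.* By backward induction, $R_t\succeq0$ and $R_{t-1}=A_t+b_tb_t^{\mathsf T}$. Therefore

$$
0<(R_T)_{ss}\le(R_t)_{ss}\le c_s\qquad(s\le t).\tag{5}
$$

For scalar data, (3) reads $\|\Gamma^{-1}x\|^2=x^{\mathsf T}Px$ with $P=M+\operatorname{diag}(c_1,\dots,c_T)$. So $P^{-1}=\Gamma\Gamma^{\mathsf T}$. We verify (4) in three steps.

*Step 1: $P\succeq\mu I$, with $\mu\asymp\Lambda$ if $k\ge1$ and $\mu=1/2$ if $k=0$.* For $k=0$ this follows from Lemma 1. Let $k\ge1$, and take the pulse of Lemma 2 with $\epsilon=1/2$. It has $\theta_0\ge\Lambda/4$ and $\|\theta\|^2+\lambda\mathcal E(\theta)=O(\Lambda)$. Call $t$ *interior* if the pulse, centred at $t$, fits in $[1,T]$. For interior $t$, Cauchy–Schwarz gives

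$$
c_t\ge(R_T)_{tt}\ge\frac{\theta_0^2}{\|\theta\|^2+\lambda\mathcal E(\theta)}\gtrsim\Lambda .
$$

The other indices lie within $n=O(1/\Lambda)$ of an endpoint. The $i$-th coefficient of $1/q$ is $O((i+1)^{k-1})$. So the optimal comparator $\hat a$ for $x$ satisfies

$$
\sum_{t\le n}\hat a_t^2\lesssim n^{2k}\|q*\hat a\|^2\lesssim\lambda\mathcal E(\hat a).
$$

The same bound holds at the right endpoint, because $\mathcal E$ is invariant under time reversal. Since $x_t^2\le2(x_t-\hat a_t)^2+2\hat a_t^2$, the sum of $x_t^2$ over non-interior indices is $O(x^{\mathsf T}Mx)$. Together with the bound on interior $c_t$, this proves the claim.

*Step 2: the rows of $\Gamma$ are small.* Let $k\ge1$ and $0<\delta\le1/2$. A convex combination of Lemma 1 and Step 1 gives

$$
x^{\mathsf T}Px\ge(1-\delta)\int(f_\lambda+\delta\mu)|\mathsf Fx|^2 .
$$

By Fourier inversion and Cauchy–Schwarz,

$$
1+\sum_{s<t}\Gamma_{ts}^2=\max_x\frac{x_t^2}{x^{\mathsf T}Px}
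\le\frac1{1-\delta}\int\frac1{f_\lambda+\delta\mu}
\le\frac1{1-\delta}\Big(1+\int\frac1{\lambda f+\delta\mu}\Big).
$$

The function $f$ is at least a constant times the $2k$-th power of the distance to its zeros. So the last integral is

$$
O\big((\delta\mu)^{-1+1/2k}\lambda^{-1/2k}\big)=O(\Lambda^{1/2k}/\delta).
$$

Taking $\delta=\Lambda^{1/4k}$ gives $\sum_{s<t}\Gamma_{ts}^2=O(\lambda^{-1/8k^2})$. For $k=0$, the bound $P\succeq(\min f_\lambda)I$ gives $O(1/\lambda)$ directly.

*Step 3: the entries of $\Gamma$ decay.* Let $\beta=\lambda^{-2}$ and $W=\operatorname{diag}(e^{\beta t})$. The Fourier coefficients of $f$ decay geometrically, so $\|WKW^{-1}-K\|=O(\beta)$ in operator norm. The resolvent identity gives, for large $\lambda$,

$$
\|WPW^{-1}-P\|=\|WR_TW^{-1}-R_T\|=O(\lambda\beta)\le\mu/2 .
$$

Let the subscript $[s]$ denote the principal submatrix on $\{s,\dots,T\}$. It follows that $\|W_{[s]}(P_{[s]})^{-1}W_{[s]}^{-1}\|\le2/\mu$. By triangularity, $(P_{[s]})^{-1}=\Gamma_{[s]}\Gamma_{[s]}^{\mathsf T}$, whose first column is $(\Gamma_{ts})_{t\ge s}$. Hence $|\Gamma_{ts}|\le(2/\mu)e^{-\beta(t-s)}$.

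Take $N=\lceil\lambda^3\rceil$. The second sum in (4) is at most $2\lambda^2e^{-\lambda}/\mu$, which tends to zero. The first is $o(1/\log N)$ by Step 2. Both bounds are uniform in $T$, so Theorem 5 applies. ∎

The next result, proved in Appendix A.2, shows that these games lie outside the scope of (2), and that the restriction $d\ge2$ is needed.

**Theorem 7.** *Consider (1) with $j=0$ and $k\ge2$. There is a $C_k$ such that condition (2) fails whenever $\lambda\ge C_k$ and $T\ge C_k\lambda^{1/2k}$. For $d=1$ and all but countably many such $\lambda$, we have $\mathcal R^*<\sum_tc_t$.*

## 5 Filtered Data Constraints with Stationary Regularization

Fix a stationary regularizer and a real polynomial $v$ with $v(0)=1$. Fix also a compact convex set $\mathcal B=-\mathcal B\subset\mathbb R^d$ with nonempty interior, scaled to lie in the unit ball. The data must now satisfy

$$
y_t=(v*x)_t\in\mathcal B\qquad(t\le T).
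$$

Problem (1) has $v=(1-z)^j$ and $\mathcal B$ the unit ball. Write $q=g\tilde q$ and $v=g\tilde v$, where $g=\gcd(q,v)$ and $g(0)=1$.

A *noise model* is a bounded stationary process $(\xi_t,y_t)_{t\in\mathbb Z}$, with natural filtration $\mathcal F_t$, such that

$$
y_t\in\mathcal B,\qquad\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad\tilde q*(y-v*\xi)=0.\tag{6}
$$

We call $o=y-v*\xi$ its *offset*. It represents a trend that the penalty does not charge, and it vanishes when $q$ divides $v$. Since $o$ obeys a linear recurrence, the whole sequence $o$ is measurable with respect to every $\mathcal F_t$. Consequently $\xi_t=y_t-\mathbb E[y_t\mid\mathcal F_{t-1}]$ and $\|\xi_t\|\le2$. Define the *noise power*

$$
\sigma^2=\sup\{\mathbb E\|\xi_0\|^2:\ (\xi,y)\text{ is a noise model}\}.
$$

Small independent symmetric $\xi_t$ show that $\sigma^2>0$.

**Theorem 8.** *For every $d\ge1$, if $\lambda\to\infty$ and $\lambda=o(T^2\Lambda)$, then*

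$$
\mathcal R^*=(1+o(1))\;\sigma^2\,T\int\log\Big(1+\frac1{\lambda f}\Big).
$$

*If $\sigma^2$ is also the supremum over models with zero offset, it suffices that $\lambda\to\infty$ and $T\Lambda\to\infty$.*

The first set of hypotheses also implies $T\Lambda\to\infty$, because $\lambda\Lambda\gtrsim1$. We evaluate the noise power in Appendix A.3, with the following outcome.

**Theorem 9.** *Let $\mathcal B$ be the unit ball, and let $\|v\|^2$ be the sum of the squared coefficients of $v$.*

1. *Always $\sigma^2\le1/\|v\|^2$. A model with zero offset attains this bound if $d>\deg v$, if $v=1-z$, or if $v=(1-z)^2$ and $d\ge2$.*
2. *If $d=1$ and $v=(1-z)^j$ with $j\ge2$, then*
$$
\binom{2j}{j}\sigma^2\le\frac4{3+\gamma_j}<1,\qquad\text{where }\gamma_j=\frac{j(j+5)}{(j+1)(j+2)}.
$$
*For $j=2$ we have $1/8\le\sigma^2\le4/25$.*

For $j\ge2$, then, no dimension-free expression such as $\sum_td_t$ can give the value of (1) in all dimensions, even to leading order. The rest of this section proves Theorem 8.

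### 5.1 Implementation

Our learner adds a small polynomial correction to the Kalman prediction. The correction is dual to the noise models. Let $\Omega$ be the compact space of two-sided sequences $(\xi_t,y_t)$ with $\|\xi_t\|\le4$ and $y_t\in\mathcal B$, and let $S$ be the left shift.

**Lemma 10.** *For every $\epsilon>0$ there are an $\mathbb R^d$-valued polynomial $G$ in finitely many coordinates of negative index, a continuous $H:\Omega\to\mathbb R$, and a number $A\ge0$ such that, everywhere on $\Omega$,*

$$
\|\xi_0\|^2-2G^{\mathsf T}\xi_0+H-H\circ S-A\big\|(\tilde q*(y-v*\xi))_0\big\|^2\le\sigma^2+\epsilon.\tag{7}
$$

*Proof.* Integrate the left side against a probability measure on $\Omega$. The result is affine in $(G,H,A)$, and affine and weakly continuous in the measure. The probability measures form a compact convex set. By Sion's minimax theorem [17], the infimum over $(G,H,A)$ commutes with the supremum over measures.

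For a fixed measure, the infimum is $-\infty$ unless three conditions hold: the measure is shift invariant, $\mathbb E[G^{\mathsf T}\xi_0]=0$ for every $G$, and $(\tilde q*(y-v*\xi))_0=0$ almost surely. By density of polynomials, these say exactly that the measure is a noise model. The infimum is then $\mathbb E\|\xi_0\|^2$. So the common value is $\sigma^2$. ∎

Let $\nu$ be as in Lemma 1, and put $\ell=1-e^{-\Lambda}$. Both $x_t-\nu_t$ and $x_t-y_t$ depend only on $x_1,\dots,x_{t-1}$. The learner can therefore tell in advance whether round $t$ is *regular*, meaning that $\|y_t-\nu_t\|\le3$.

Set $\bar\nu_t=\nu_t$ in regular rounds and $\bar\nu_t=0$ otherwise. Extended by zero outside $[1,T]$, the sequence $(\bar\nu,y)$ lies in $\Omega$. Let $G_t=G(S^t(\bar\nu,y))$ and predict

$$
a_t=\begin{cases}(x_t-\nu_t)+\ell\,G_t&\text{if round }t\text{ is regular},\\ x_t-y_t&\text{otherwise.}\end{cases}\tag{8}
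$$

This strategy does not use $T$. For fixed $\epsilon$, its memory and its number of operations per round are bounded independently of $T$ and $\lambda$.

### 5.2 Lower Bound

Fix a noise model and $\epsilon\in(0,1)$. The adversary will play the sum of a trend, the noise, and a small drift driven by the noise.

*The trend.* Choose $\chi\in C_c^\infty(0,1)$ with $|\chi|\le1$ and $\int_0^1\chi^2\ge1-\epsilon$, whose first $k$ iterated integrals also have compact support in $(0,1)$. To obtain one, start from a bump function and apply $\chi(s)\mapsto\chi(2s)-\chi(2s-1)$ a total of $k$ times.

The offset is a bounded solution of $\tilde q*o=0$. So $o_t=\sum_\zeta o^\zeta\zeta^{-t}$, summed over the distinct zeros of $\tilde q$, with uniformly bounded random coefficients $o^\zeta$. At each such $\zeta$, the order $j_\zeta\ge0$ of vanishing of $v$ is smaller than that of $q$.

Suppose a polynomial $U$ vanishes to order exactly $i$ at $\zeta$, and let $F\in C_c^\infty$. Taylor's formula shows that convolution with $U$ maps $\zeta^{-t}F(t/T)$ to

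$$
\zeta^{-t}\big(c_{U,\zeta}T^{-i}F^{(i)}(t/T)+O(T^{-i-1})\big),\qquad c_{U,\zeta}\ne0 .
$$

Let $F_\zeta$ be the $j_\zeta$-fold integral of $\chi$, and set

$$
p_t=\operatorname{Re}\sum_\zeta o^\zeta c_{v,\zeta}^{-1}\,T^{j_\zeta}F_\zeta(t/T)\,\zeta^{-t}.
$$

Then $p$ is supported in $[1,T]$, each entry of $q*p$ is $O(1/T)$, and

$$
(v*p)_t=\chi(t/T)\,o_t+O(1/T),\qquad\lambda\mathcal E(p)=O(\lambda/T).\tag{9}
$$

If the offset is zero, then $p=0$.

*The drift.* Let $\eta_t=\chi(t/T)\xi_t$, let $\theta$ be the pulse of Lemma 2, and fix a small $\delta>0$. Define predictable switches $\alpha_s\in\{0,1\}$ by

$$
\alpha_s=1\iff\Big\|\sum_{u<s}\alpha_u\theta_{t-u}\eta_u\Big\|\le\delta\quad\text{for all }t>s .
$$

The drift is $D_t=\sum_{s<t}\alpha_s\theta_{t-s}\eta_s$. A term is added to this sum only when its current norm is at most $\delta$. So $\|D_t\|\le\delta+O(\Lambda)$ surely.

For each $s$, only $O(1/\Lambda)$ of the tested sums are nonzero. Each is a martingale whose squared increment bounds add up to $O(\Lambda)$. Azuma's inequality in each coordinate gives

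$$
\Pr(\alpha_s=0)=O(\Lambda^{-1}e^{-c/\Lambda})=o(1),
$$

uniformly in $s$, for a constant $c>0$.

*Legality.* Put $x_t=p_t+\eta_t+D_t$. By (9),

$$
(v*x)_t=\chi(t/T)\,y_t+(v*D)_t+O(1/T),
$$

where $y$ belongs to the noise model. For $\delta$ small and $\lambda,T$ large, this lies in $(1+\epsilon)\mathcal B$. The adversary plays $x/(1+\epsilon)$. We compute with $x$ and divide by $(1+\epsilon)^2$ at the end.

*Regret.* Since $p_t+D_t$ is predictable, every learner has expected loss at least $\sum_s\mathbb E\|\eta_s\|^2$. Use the comparator

$$
\hat a_t=p_t+\sum_s\alpha_s\theta_{t-s}\eta_s .
$$

It is supported in $[1,T]$, because $\chi$ has compact support in $(0,1)$ and $1/\Lambda=o(T)$. Its residual is $x_t-\hat a_t=\eta_t-\sum_{s\ge t}\alpha_s\theta_{t-s}\eta_s$. By orthogonality of martingale differences, its expected loss plus penalty equals

$$
\sum_s\mathbb E\|\eta_s\|^2-J(\theta)\sum_s\mathbb E\big[\alpha_s\|\eta_s\|^2\big]+\lambda\,\mathbb E\,\mathcal E(p).
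$$

Therefore

$$
(1+\epsilon)^2\,\mathcal R^*\ge\big((1-\epsilon)^2\,\mathbb E\|\xi_0\|^2-o(1)\big)T\Lambda-O(\lambda/T).
$$

The last term is $o(T\Lambda)$ when $\lambda=o(T^2\Lambda)$, and it is absent when the offset is zero. Letting $\epsilon\to0$ and optimizing over the model gives $\liminf\mathcal R^*/(T\Lambda)\ge\sigma^2$.

### 5.3 Upper Bound

We analyse strategy (8). All sequence norms here are taken over $[1,T]$. By Lemma 1,

$$
\mathcal R\le\sum_t\big(\|a_t-x_t\|^2-(1-\ell)\|\nu_t\|^2\big).
$$

In a regular round, the summand equals $\ell(\|\nu_t\|^2-2G_t^{\mathsf T}\nu_t)+\ell^2\|G_t\|^2$. In any other round, $\|a_t-x_t\|\le1$ and $\|\nu_t\|\ge2$, so the summand is at most $-\|\nu_t\|^2/2$ once $\ell\le1/4$. Summing (7) along the shifts of $(\bar\nu,y)$ gives

$$
\mathcal R\le\ell T(\sigma^2+\epsilon)+2\ell\|H\|_\infty+\ell^2T\|G\|_\infty^2+\ell A\|\tilde q*(y-v*\bar\nu)\|^2-\tfrac12\|\nu-\bar\nu\|^2 .
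$$

Since $\tilde qv=\tilde vq$, Lemma 1 shows that on $[1,T]$,

$$
\tilde q*(y-v*\bar\nu)=(\tilde v\rho)*\bar\nu+\big(\tilde v(\rho+q)\big)*(\nu-\bar\nu).
$$

Both filters on the right are causal. On the circle, the first tends to zero uniformly and the second stays bounded. As $\|\bar\nu_t\|\le4$, the squared norm of the left side is $o(T)+O(\|\nu-\bar\nu\|^2)$.

Because $\ell\to0$, the term $-\frac12\|\nu-\bar\nu\|^2$ absorbs the second of these contributions. Using $\ell\le\Lambda$ and $T\to\infty$, we obtain

$$
\mathcal R\le(\sigma^2+\epsilon+o(1))\,T\Lambda
$$

uniformly over legal data. Since $\epsilon$ was arbitrary, Theorem 8 follows. ∎

## 6 Discussion

For bounded data and a strong stationary penalty, one extra dimension lets the adversary avoid every history on which clipping would help the learner. For general time-invariant constraints, the leading term of the regret splits into a spectral integral and a noise power.

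Several questions remain. Conditions (2) and (4) are both sufficient, and we do not claim that one implies the other. Unlike [1], Theorem 5 does not describe the value-to-go at histories that the optimal adversary avoids. Theorem 8 is asymptotic, and its correction $G$ comes from a compactness argument. An explicit $G$ and a rate of convergence would be useful. Finally, we have only bounds on the noise power for scalar data with bounded second differences, and for $j\ge3$ we do not know the least dimension in which $\sigma^2=1/\binom{2j}{j}$.

## A Proofs

### A.1 Proof of Lemma 2

If $k=0$, then $\Lambda\sim\lambda^{-1}\int1/f$. Take $\theta=\psi/\lambda$, where $\psi$ is real and finitely supported and $\mathsf F\psi$ is uniformly close to $1/f$. Then $\lambda J(\theta)\to2\psi_0-\mathcal E(\psi)$, which is as close as we wish to $\int1/f$.

Now let $k\ge1$ and $\kappa=1/\sin(\pi/2k)$. Let $\omega_l$ be the zeros of $f$ of order $2k$, with $f(\omega)\sim f_l(\omega-\omega_l)^{2k}$, and put $n_l=(\lambda f_l)^{1/2k}$. Rescale around each zero and use $\int_{\mathbb R}\log(1+u^{-2k})\,du=2\pi\kappa$. Dominated convergence gives

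$$
\Lambda\sim\kappa\sum_l1/n_l .
$$

Zeros of lower order, and the rest of the circle, contribute $o(\lambda^{-1/2k})$.

For real $\psi\in C_c^\infty(\mathbb R)$, set

$$
\theta_s=\sum_ln_l^{-1}\psi(s/n_l)e^{-i\omega_ls}.
$$

This sequence is real because $f$ is even, and it has the required support and size. By summation by parts, the cross terms between different frequencies in $\sum_{s\le0}|\theta_s|^2$ are $O(\Lambda^2)$.

By Poisson summation, near $\omega_l$ the transform $\mathsf F\theta(\omega)$ equals the Fourier transform of $\psi$ at $n_l(\omega-\omega_l)$, up to an error smaller than every power of $1/\lambda$. Away from the $\omega_l$ it is equally small. Riemann sums, dominated convergence and Plancherel's identity now give

$$
J(\theta)=(J_\infty(\psi)+o(1))\sum_l\frac1{n_l},\qquad J_\infty(\psi)=2\psi(0)-\int_{-\infty}^0\psi^2-\int_{\mathbb R}(\psi^{(k)})^2 .
$$

It remains to show that $\sup J_\infty\ge\kappa$. The roots of $1+(-1)^ks^{2k}$ in the left half-plane are $ie^{i\pi(2l-1)/2k}$ for $l=1,\dots,k$, and they sum to $-\kappa$. Let $h$ solve the real linear differential equation of order $k$ with these characteristic roots, with $h^{(k-1)}(0)=1$ and all lower derivatives zero at $0$.

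Then $h$ decays exponentially, $h^{(k)}(0)=-\kappa$, and $h^{(2k)}=(-1)^{k+1}h$. Integrating by parts $k$ times gives

$$
\int_0^\infty\big((h^{(k)})^2+h^2\big)=\kappa .
$$

Define $\psi(s)=-h^{(k)}(-s)$ for $s\le0$. For $s>0$, use its Taylor polynomial of degree $k-1$ at $0$, multiplied by a smooth cutoff at scale $A$ that equals one near $0$. The positive half-line contributes $O(1/A)$, so $J_\infty(\psi)=2\kappa-\kappa-O(1/A)$.

Finally, $\psi$ lies in the Sobolev space $H^k(\mathbb R)$, in which $C_c^\infty$ is dense and on which $J_\infty$ is continuous. ∎

### A.2 Proof of Theorem 7

Here (2) says that $\|b_t\|_1\le1$ for all $t$, in any dimension. We may therefore work with scalar data.

First we show that $c_t\le\Lambda$. Take $x_s=0$ for $s<t$, $x_t=1$, and $x_s=a_s^\circ$ for $s>t$. The filter has total loss $1$, and $\nu_t=1$. So (3) and Lemma 1 give $c_t\le1-L^*\le1-e^{-\Lambda}\le\Lambda$. By (5) and $R_t\succeq0$, every entry of every $b_t$ is then at most $\Lambda$ in absolute value.

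Suppose that (2) holds, and let $h=\lfloor1/(2\Lambda)\rfloor\asymp\lambda^{1/2k}$. The last $h$ entries of $b_t$ have total absolute value at most $1/2$. So if $t>h$ and $x$ is nonnegative and nondecreasing up to time $t$, then

$$
x_t-a_t^\circ\ge(x_t-x_{t-h})/2 .
$$

Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$, nondecreasing on $[0,\frac12]$, and with $\psi'\ge1$ on $[\frac14,\frac12]$. Let $A$ be a positive multiple of $8$, let $T\ge Ah$, and take $x_t=\psi(t/(Ah))$.

For $3Ah/8\le t\le Ah/2$, the filter errs by at least $1/(2A)$. On the other hand, (3) and the comparator $\hat a=x$ bound its total loss by $\lambda\mathcal E(x)+\Lambda Ah$. Hence

$$
\frac h{32A}\le C\,hA^{1-2k}+\frac A2,
$$

where $C$ depends only on $k$ and $\psi$. As $k\ge2$, we can fix $A$ with $CA^{1-2k}\le1/(64A)$. The inequality then fails for large $h$. This proves the first claim.

For the second claim, let $d=1$ and let $\lambda$ be transcendental. Let $t$ be the first round with $\|b_t\|_1>1$, and choose signs $x_1^*,\dots,x_{t-1}^*$ with $|a_t^\circ|>1$. Along these signs, each $a_s^\circ$ is a rational function of $\lambda$ over $\mathbb Q$ that vanishes at $\lambda=0$. So $a_s^\circ\ne\pm1$, and hence $|a_s^\circ|<1$ for $s<t$.

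Write the true value-to-go after round $s$ as $Q_s+\sum_{u>s}c_u-\delta_s$. The function $\delta_s$ is continuous in the history, since both players can be restricted to $[-1,1]$. We have $\delta_T=0$ and

$$
\delta_{s-1}=\max_a\min_{|x_s|\le1}\Big[c_s(1-x_s^2)+\delta_s+(a_s^\circ-x_s)^2-(a-x_s)^2\Big]\ge0 .
$$

At the history $x^*$, clipping $a_t^\circ$ to $[-1,1]$ shows that $\delta_{t-1}>0$.

Suppose that $\delta_s>0$ along $x^*$ for some $1\le s<t$. As a function of $x_s\in[-1,1]$, the sum $c_s(1-x_s^2)+\delta_s$ is positive except possibly at $-x_s^*$. With $a=a_s^\circ-\epsilon x_s^*$, the other two terms add up to $2\epsilon x_s^*(a_s^\circ-x_s)-\epsilon^2$. Since $|a_s^\circ|<1$, this is positive on a fixed neighbourhood of $-x_s^*$ for all small $\epsilon>0$, and it is $O(\epsilon)$ elsewhere. Hence $\delta_{s-1}>0$ along $x^*$. By induction, $\delta_0>0$. ∎

### A.3 Proof of Theorem 9

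The $\xi_t$ are orthogonal to each other and to the offset. So

$$
1\ge\mathbb E\|y_0\|^2=\|v\|^2\,\mathbb E\|\xi_0\|^2+\mathbb E\|o_0\|^2,\tag{10}
$$

which gives the general upper bound. All constructions below have $y=v*\xi$. We make the periodic ones stationary by a uniformly random phase.

*The case $d>\deg v$.* Let $\xi_t$ cycle through $\deg v+1$ orthogonal vectors of length $1/\|v\|$, with independent random signs. Then $\|y_t\|=1$.

*The case $v=1-z$.* Alternate between $0$ and a fixed unit vector with an independent random sign. Again $\|y_t\|=1$.

*The case $v=(1-z)^2$, in a plane.* Let $\tau=2-\sqrt3$ and $\beta=1/(1+\tau)$. Then $4-\tau=1/\tau$ and $(1-\tau)^2=2\tau$. Write $a=\xi_{t-2}$, $b=\xi_{t-1}$ and $m=a-2b$. We maintain

$$
\|a\|^2\le\beta,\qquad\|b\|^2\le\beta,\qquad\|a-2b\|^2-\tau\|b\|^2=\beta,
$$

starting from $b=0$ and $\|a\|^2=\beta$. These relations give $1-\|m\|^2=\tau(\beta-\|b\|^2)\ge0$. Draw $\xi=\xi_t$ from Lemma 3 with

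$$
g=m+2\tau b=a-2(1-\tau)b .
$$

From $\|m+\xi\|=1$ and $g^{\mathsf T}\xi=0$ we get

$$
\|\xi\|^2=\tau(\beta-\|b\|^2)+4\tau\,b^{\mathsf T}\xi=\tau(\beta-\|b\|^2)+(1-\tau)\,a^{\mathsf T}\xi .
$$

The first expression gives $\|b-2\xi\|^2-\tau\|\xi\|^2=\beta$. The second gives $\|\xi\|^2\le\tau\beta+(1-\tau)\sqrt\beta\,\|\xi\|$, so $\|\xi\|^2\le\beta$. The relations therefore persist, and $\|y_t\|=1$ in every round.

Take a weak limit point of the Cesàro averages of the shifted laws of this bounded process. It is stationary, and it has $y=v*\xi$ and $\|y_t\|=1$. It keeps the martingale difference property, which can be tested against polynomials in the past. By the equality in (10), $\mathbb E\|\xi_0\|^2=1/6$.

*Part 2.* Take any noise model, and put $s=\binom{2j}j\mathbb E\xi_0^2$. The autocovariance of $(1-z)^j*\xi$ at lag $i$ is $(-1)^i\binom{2j}{j+i}\mathbb E\xi_0^2$.

On $[-1,1]^3$ we have $y_1y_2+y_2y_3+y_1y_3\ge-1$, since the expression is multilinear and the bound holds at the vertices. Take expectations, and use $2\binom{2j}{j+1}-\binom{2j}{j+2}=\gamma_j\binom{2j}j$ and $\mathbb E[o_to_{t'}]\le\mathbb Eo_0^2$. Together with (10), this gives

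$$
\gamma_js\le1+3\,\mathbb Eo_0^2\le1+3(1-s).
$$

So $s\le4/(3+\gamma_j)$, and $\gamma_j>1$ for $j\ge2$. For $j=2$ this says that $\sigma^2\le4/25$.

Finally, let $\xi_t$ alternate between $0$ and independent fair values $\pm1/2$. Its second differences lie in $[-1,1]$, so $\sigma^2\ge1/8$. ∎
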